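# Second-Order Subdifferential Tests for Convexity of Smooth Functions beyond Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Chieu, Chuong, Yao and Yen characterized the convexity of $C^{1,1}$ functions on $\mathbb R^n$ by the positive semi-definiteness (PSD) of second-order subdifferentials, and asked what happens in Banach spaces. We prove that a $C^{1,1}$ function on an arbitrary Banach space is convex if and only if its limiting second-order subdifferential, formed with weak\* cluster points, is PSD. The usual sequential construction suffices when the dual ball is weak\* sequentially compact, hence in every separable space. A version with $\varepsilon$-subgradients holds in every Banach space for functions with locally uniformly continuous derivatives; for that class the exact Fréchet test fails on $\ell^1$. For $C^1$ functions, each of these tests characterizes convexity if and only if the space is Asplund.

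**Keywords** Convexity · Second-order subdifferential · Positive semi-definiteness · Mean value inequality · Asplund space

**Mathematics Subject Classifications (2020)** 49J52 · 49J53 · 46G05 · 26B25

## 1 Introduction

The sign of the Hessian decides whether a $C^2$ function is convex. Chieu, Chuong, Yao and Yen [2, Theorems 3.2 and 4.2] showed that, for $C^{1,1}$ functions on $\mathbb R^n$, the Fréchet or the limiting second-order subdifferential can take the place of the Hessian. A related statement for generalized Hessian matrices goes back to [9]. Question 4 of [2] asks for extensions to Hilbert and Banach spaces.

Chieu and Huy [3] passed from $C^{1,1}$ to $C^1$ functions and showed that the test fails for locally Lipschitz ones. Chieu and Trang [5] gave coderivative conditions for the monotonicity of norm-to-weak\* continuous mappings on Asplund spaces. These two papers are the closest to ours, and they settle sufficiency for $C^1$ functions on Asplund spaces. Later work treats lower-$C^2$ functions on Hilbert spaces [4], approximately convex functions [13], and weakly convex or locally Lipschitz functions on $\mathbb R^n$ [14, 15].

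As far as we know, all existing sufficient conditions in terms of these subdifferentials require an Asplund space, which excludes $\ell^1$, $L^1[0,1]$, $C[0,1]$ and $\ell^\infty$. Tests based on directional derivatives, such as those of [6], can be reduced to lines and meet no such restriction. A Fréchet subgradient, however, must satisfy an inequality uniformly over all directions, and outside Asplund spaces there may be nothing to test. For instance, $-\|\cdot\|$ on $\ell^1$ has no $\varepsilon$-subgradient at any point if $\varepsilon<1$.

Our aim is to determine when the Asplund assumption is needed. The answer depends on the continuity of the derivative.

- For $C^{1,1}$ functions, the limiting test works in **every Banach space** if weak\* cluster points are used. It works with sequential limits whenever the dual ball is weak\* sequentially compact (Theorem 4.4).
- For functions with locally uniformly continuous derivatives, a test with $\varepsilon$-subgradients, $\varepsilon\to0$, works in every Banach space (Theorem 4.3). One cannot take $\varepsilon=0$ on $\ell^1$ (Theorem 4.11).
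- For $C^1$ functions, each of these tests works **exactly in Asplund spaces** (Theorem 4.9). The new part is a counterexample in every other Banach space.

The positive results rest on Lemma 4.1, in which a smooth penalty built from the function itself replaces the smooth variational principles that the space may lack. We do not decide whether the exact Fréchet test works for $C^{1,1}$ functions outside Asplund spaces.

Section 2 fixes the terminology. Necessary conditions are given in Section 3. Section 4 contains the sufficient conditions and the counterexamples. Strong convexity is treated in Section 5, and the remaining questions are listed in Section 6.

## 2 Basic Definitions

Throughout, $X\neq\{0\}$ is a real Banach space, $U\subset X$ is nonempty, open and convex, and $B(x,r)$ is a closed ball. The space $X$ is *Asplund* if each of its separable closed subspaces has a separable dual.

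We write $\varphi\in C^1(U)$ if the Fréchet derivative $\nabla\varphi:U\to X^*$ exists and is norm continuous. We write $\varphi\in C^{1,+}(U)$ if $\nabla\varphi$ is uniformly continuous on a neighborhood of each point, and $\varphi\in C^{1,1}(U)$ if it is locally Lipschitz. In finite dimensions $C^{1,+}=C^1$. For $u\in X$ put
$$\varphi_u(x):=\langle\nabla\varphi(x),u\rangle .$$

**Definition 2.1** For $g:U\to\mathbb R$ and $\varepsilon\ge0$, the set of *$\varepsilon$-subgradients* of $g$ at $x$ is
$$\widehat\partial_\varepsilon g(x):=\Big\{z\in X^*\ \Big|\ \liminf_{y\to x}\frac{g(y)-g(x)-\langle z,y-x\rangle}{\|y-x\|}\ge-\varepsilon\Big\}.$$

**Definition 2.2** Let $\varphi\in C^1(U)$, $x\in U$, $u\in X^{**}$ and $\varepsilon\ge0$. Denote by $\widehat\partial^2_\varepsilon\varphi(x)(u)$ the set of $z\in X^*$ such that
$$\limsup_{y\to x}\frac{\langle z,y-x\rangle-\langle u,\nabla\varphi(y)-\nabla\varphi(x)\rangle}{\|y-x\|+\|\nabla\varphi(y)-\nabla\varphi(x)\|}\le\varepsilon. \tag{2.1}$$
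The *Fréchet second-order subdifferential* is $\widehat\partial^2\varphi:=\widehat\partial^2_0\varphi$. Now consider all bounded sequences
$$z_k\in\widehat\partial^2_{\varepsilon_k}\varphi(x_k)(u)\quad\text{with}\quad x_k\to x,\quad \varepsilon_k\to0 .$$
Their weak\* limits form the *limiting second-order subdifferential* $\partial^2\varphi(x)(u)$. Their weak\* cluster points form its *topological* version $\overline\partial{}^2\varphi(x)(u)$.

The mapping $\partial^2\varphi$ is the mixed second-order subdifferential of [12]. There $u$ may be replaced by a norm convergent sequence $u_k$, but $\|u_k-u\|$ can be absorbed into $\varepsilon_k$. We have $\widehat\partial^2\varphi\subset\partial^2\varphi\subset\overline\partial{}^2\varphi$. The last two coincide if $X$ is separable, and on $\mathbb R^n$ both are the limiting construction of [2]. Sequential and topological limits of first-order subgradients are compared in [1].

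For $u\in X$ the definitions give
$$\widehat\partial_\varepsilon\varphi_u(x)\subset\widehat\partial^2_\varepsilon\varphi(x)(u). \tag{2.2}$$
If $\nabla\varphi$ is $L$-Lipschitz near $x$, they also give
$$\widehat\partial^2_\varepsilon\varphi(x)(u)\subset\widehat\partial_{(1+L)\varepsilon}\varphi_u(x),\qquad \widehat\partial_\varepsilon\varphi_u(x)\subset B(0,L\|u\|+\varepsilon). \tag{2.3}$$

**Definition 2.3** For $\varphi\in C^1(U)$ we consider four PSD conditions: Fréchet, limiting, topological and asymptotic. Each is required for all $x\in U$ and $u\in X$.

- **(F)** $\langle z,u\rangle\ge0$ for all $z\in\widehat\partial^2\varphi(x)(u)$.
- **(L)** $\langle z,u\rangle\ge0$ for all $z\in\partial^2\varphi(x)(u)$.
- **(T)** $\langle z,u\rangle\ge0$ for all $z\in\overline\partial{}^2\varphi(x)(u)$.
- **(A)** $\liminf_k\langle z_k,u\rangle\ge0$ whenever $x_k\to x$, $\varepsilon_k\to0$ and $z_k\in\widehat\partial_{\varepsilon_k}\varphi_u(x_k)$.

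Clearly (T) $\Rightarrow$ (L) $\Rightarrow$ (F).

We use Ekeland's principle [8] in the following form. Let $F$ be continuous and bounded below on a closed set $C\subset X$, let $\delta,\lambda>0$, and let $x_0\in C$ satisfy $F(x_0)\le\inf_CF+\delta$. Then some $\hat x\in C\cap B(x_0,\lambda)$ minimizes $F+(\delta/\lambda)\|\cdot-\hat x\|$ on $C$.

## 3 Second-Order Necessary Conditions

Necessity is known in Euclidean and Hilbert spaces [2, 3]. We include a proof that works in any Banach space. The parameter $\rho$ will be used in Section 5.

**Lemma 3.1** *Let $\varphi\in C^1(U)$ and $\rho\ge0$ satisfy*
$$\langle\nabla\varphi(b)-\nabla\varphi(a),b-a\rangle\ge2\rho\|b-a\|^2\qquad\forall a,b\in U. \tag{3.1}$$
*Let $x\in U$, $u\in X$ and $\varepsilon\ge0$.*

(i) *If $z\in\widehat\partial_\varepsilon\varphi_u(x)$, then $\langle z,u\rangle\ge2\rho\|u\|^2-\varepsilon\|u\|$.*

(ii) *If $z\in\widehat\partial^2_\varepsilon\varphi(x)(u)$, then $\langle z,u\rangle\ge2\rho(\|u\|-\varepsilon)_+^2-\varepsilon(\|z\|+\|u\|+\varepsilon)$.*

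*Proof* By Eq. 3.1, $\varphi_u(x-tu)-\varphi_u(x)\le-2\rho t\|u\|^2$ for small $t>0$. This gives (i).

For (ii), fix $\eta>\varepsilon$ and let $t>0$ be small. Apply Ekeland's principle, with $\delta/\lambda=t^2$, to $\varphi-\langle\nabla\varphi(x),\cdot\rangle$ on $C=B(x-tu,\eta t)$. We get $y\in C$ such that $d:=\nabla\varphi(y)-\nabla\varphi(x)$ satisfies
$$\langle d,v-y\rangle\ge-t^2\|v-y\|\ge-2\eta t^3\qquad\forall v\in C.$$
Taking the infimum over $v$ and using Eq. 3.1, we find
$$-\langle d,u\rangle\ge t^{-1}\langle d,y-x\rangle+\eta\|d\|-2\eta t^2\ge2\rho t(\|u\|-\eta)_+^2+\eta\|d\|-2\eta t^2 .$$
For small $t$, Eq. 2.1 gives $\langle z,y-x\rangle-\langle d,u\rangle\le\eta(\|y-x\|+\|d\|)$. The terms $\eta\|d\|$ cancel. Since $y\in C$, it follows that
$$-t\langle z,u\rangle-\eta t\|z\|+2\rho t(\|u\|-\eta)_+^2\le\eta t(\|u\|+\eta)+2\eta t^2 .$$
Divide by $t$, let $t\downarrow0$, and then let $\eta\downarrow\varepsilon$. □

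**Theorem 3.2** *Every convex $\varphi\in C^1(U)$ satisfies* (F), (L), (T) *and* (A).

*Proof* Use Lemma 3.1 with $\rho=0$. Part (i) gives (A). Part (ii) gives (T), because the sequences in Definition 2.2 are bounded. □

## 4 Second-Order Sufficient Conditions

### 4.1 $C^{1,+}$ Functions

Subgradients of restrictions to finite-dimensional subspaces are the basis of Ioffe's approximate subdifferential [10]. For a general Lipschitz function they need not come from $\varepsilon$-subgradients on the whole space, as $-\|\cdot\|$ on $\ell^1$ shows. For $\varphi_u$ they do.

**Lemma 4.1** *Let $\varphi\in C^{1,+}(U)$, $u\in X$ and $\bar x\in U$. Let $E\subset X$ be a finite-dimensional subspace, and let $\zeta\in E^*$ satisfy*
$$\liminf_{e\in E,\ e\to0}\frac{\varphi_u(\bar x+e)-\varphi_u(\bar x)-\zeta(e)}{\|e\|}\ge0 .$$
*Then for every $\varepsilon>0$ there are $\hat x\in U\cap B(\bar x,\varepsilon)$ and $z\in\widehat\partial_\varepsilon\varphi_u(\hat x)$ with $z|_E=\zeta$.*

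*Proof* Assume $\bar x=0$ and write $g=\varphi_u$. Let $P$ be a bounded projection onto $E$, and put $Q=I-P$ and $K=1+\|P\|$. Choose $R>0$ such that $B(0,3R)\subset U$, the derivative $\nabla\varphi$ is uniformly continuous on this ball, and
$$g(e)\ge g(0)+\zeta(e)-\frac{\varepsilon}{2K}\|e\|\qquad\forall e\in E_R:=E\cap B(0,R). \tag{4.1}$$
Put $r=\min\{R/K,\varepsilon\}$ and $\eta=\varepsilon r/20$. For a sufficiently small $s>0$, the function
$$h(x):=\frac{\varphi(x+su)-\varphi(x)}{s}=\int_0^1g(x+tsu)\,dt$$
is $C^1$ on a neighborhood of $B(0,2R)$, and $|h-g|\le\eta$ on $B(0,2R)$.

The set $E_R$ is compact and $g$ is uniformly continuous on $B(0,2R)$. Hence there are $e_1,\dots,e_m\in E_R$ such that each $e\in E_R$ admits an index $i$ with
$$|g(e+y)-g(e_i+y)|\le\eta\qquad\forall y\in B(0,R). \tag{4.2}$$
On $B(0,r)$ define the $C^1$ function
$$\pi(x):=\frac1{4\eta}\sum_{i=1}^m\big(h(e_i+Qx)-h(e_i)\big)^2 .$$
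Then $\pi(0)=0$, and $\nabla\pi(x)$ vanishes on $E$ for every $x$.

Let $\|x\|\le r$, and choose $i$ for $e=Px$. Using Eq. 4.2 with $y=Qx$ and with $y=0$, we get
$$|g(x)-g(Px)|\le4\eta+|h(e_i+Qx)-h(e_i)|\le5\eta+\pi(x),$$
where the last step uses $|d|\le\eta+d^2/(4\eta)$. Together with Eq. 4.1, this shows that
$$F(x):=g(x)-\zeta(Px)+\pi(x)+\tfrac\varepsilon2\|x\|\ \ge\ F(0)-5\eta\qquad\forall x\in B(0,r).$$

Ekeland's principle with $\delta=5\eta$ and $\lambda=r/2$ gives $\hat x\in B(0,r/2)$ minimizing $F+\frac\varepsilon2\|\cdot-\hat x\|$ on $B(0,r)$. So $\hat x$ is a local minimizer of
$$g-\zeta\circ P+\pi+\varepsilon\|\cdot-\hat x\|.$$
Therefore $z:=\zeta\circ P-\nabla\pi(\hat x)$ belongs to $\widehat\partial_\varepsilon g(\hat x)$, and $z|_E=\zeta$. □

The lemma yields a second-order mean value inequality with no assumption on the Banach space.

**Lemma 4.2** *Let $\varphi\in C^{1,+}(U)$ and $u\in X$. Let $a,b\in U$ be distinct and $\alpha>\varphi_u(b)-\varphi_u(a)$. Then there are $c\in[a,b]$, $\beta<\alpha$, and sequences $x_k\to c$ and $z_k\in\widehat\partial_{1/k}\varphi_u(x_k)$ such that $\langle z_k,b-a\rangle=\beta$ for all $k$.*

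*Proof* Put $\gamma(t)=\varphi_u(a+t(b-a))$ and fix $\alpha'$ with $\gamma(1)-\gamma(0)<\alpha'<\alpha$. Then $\gamma(t_1)-\alpha't_1<\gamma(0)$ for some $t_1\in(0,1)$. So, for small $\mu>0$, the function $\gamma(t)-\alpha't+\mu/(1-t)$ attains its minimum over $[0,1)$ at some $t_0>0$. Thus $\beta:=\alpha'-\mu(1-t_0)^{-2}$ belongs to $\widehat\partial_0\gamma(t_0)$. Apply Lemma 4.1 at $c=a+t_0(b-a)$, with $E=\mathbb R(b-a)$, $\zeta(b-a)=\beta$ and $\varepsilon=1/k$. □

**Theorem 4.3** *Let $X$ be any Banach space. A function $\varphi\in C^{1,+}(U)$ is convex if and only if it satisfies* (A).

*Proof* Necessity is part of Theorem 3.2. If $\varphi$ is not convex, there are $a,b\in U$ with $\varphi_u(b)-\varphi_u(a)<0$ for $u=b-a$. Lemma 4.2 with $\alpha=0$ gives
$$x_k\to c\in U,\qquad z_k\in\widehat\partial_{1/k}\varphi_u(x_k),\qquad\langle z_k,u\rangle=\beta<0. \tag{4.3}$$
Hence (A) fails. □

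### 4.2 $C^{1,1}$ Functions

**Theorem 4.4** *Let $X$ be any Banach space and $\varphi\in C^{1,1}(U)$. Then $\varphi$ is convex if and only if it satisfies* (T). *If the unit ball of $X^*$ is weak\* sequentially compact, in particular if $X$ is separable, then $\varphi$ is convex if and only if it satisfies* (L).

*Proof* Necessity is again Theorem 3.2. Suppose that $\varphi$ is not convex, and take the sequences in Eq. 4.3. By Eq. 2.3, $(z_k)$ is bounded, so it has a weak\* cluster point $z$. Then $\langle z,u\rangle=\beta<0$, and $z\in\overline\partial{}^2\varphi(c)(u)$ by Eq. 2.2. Under sequential compactness we may take for $z$ the limit of a subsequence, and then $z\in\partial^2\varphi(c)(u)$. □

The same argument identifies the support function of these sets. It is the generalized second-order directional derivative studied in [6, 9]:
$$\varphi^{\circ\circ}(x;u,v):=\limsup_{y\to x,\ t\downarrow0}\frac{\varphi_u(y+tv)-\varphi_u(y)}t .$$

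**Proposition 4.5** *Let $\varphi\in C^{1,1}(U)$, $x\in U$ and $u,v\in X$. Then $\overline\partial{}^2\varphi(x)(u)\ne\emptyset$ and*
$$\max\{\langle z,v\rangle\mid z\in\overline\partial{}^2\varphi(x)(u)\}=\varphi^{\circ\circ}(x;u,v).$$
*If the unit ball of $X^*$ is weak\* sequentially compact, the same holds for $\partial^2\varphi$.*

*Proof* It suffices to treat $v\ne0$. Let $x_k,z_k$ be as in Definition 2.2. By Eq. 2.3, for suitable $t_k\downarrow0$,
$$\langle z_k,v\rangle\le t_k^{-1}\big(\varphi_u(x_k+t_kv)-\varphi_u(x_k)\big)+o(1).$$
So $\langle z,v\rangle\le\varphi^{\circ\circ}(x;u,v)$ for every cluster point $z$.

Conversely, take $y_k\to x$ and $t_k\downarrow0$ whose difference quotients $q_k$ tend to $\varphi^{\circ\circ}(x;u,v)$. Apply Lemma 4.2 with $a=y_k+t_kv$, $b=y_k$ and $\alpha=-t_k(q_k-1/k)$. We obtain $x_k\to x$ and $z_k\in\widehat\partial_{1/k}\varphi_u(x_k)$ with $\langle z_k,v\rangle>q_k-1/k$. Pass to a cluster point, or to a subsequential limit, as in Theorem 4.4. □

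**Remark 4.6** In $\mathbb R^n$, limiting normals to a closed set are limits of Fréchet normals, so (F), (L) and (T) are equivalent. Thus Theorem 4.4 contains [2, Theorem 4.2]. In Asplund spaces, the support function in Proposition 4.5 is known from the relation between the Clarke and limiting subdifferentials [12, Theorem 3.57].

### 4.3 $C^1$ Functions

We now show that, outside Asplund spaces, uniform continuity of the derivative cannot be relaxed to continuity. The counterexamples are lacunary series of Weierstrass type with variable amplitudes.

Let $\ell_k\in X^*$ satisfy $0<\|\ell_k\|\le1$ for $k\in\mathbb N=\{1,2,\dots\}$. Let $b_k:X\to[0,\infty)$ be $C^2$ functions, each bounded on bounded sets together with its first two derivatives. Assume that $\sum_kb_k$ is finite and continuous. By Baire's theorem we can fix a unit vector $e$ with $\ell_k(e)\ne0$ for all $k$. Call two points *$n$-equivalent* if each of $\ell_k$, $b_k$ and $\nabla b_k$, for $k<n$, takes the same value at both.

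**Lemma 4.7** *Given numbers $\tau_n\in(0,1]$, there are $\omega_k\ge1$ such that*
$$\varphi(x):=\sum_k\omega_k^{-1}b_k(x)\sin(\omega_k\ell_k(x)) \tag{4.4}$$
*belongs to $C^1(X)$ and has the following properties, where $c_k(x):=\cos(\omega_k\ell_k(x))$.*

(i) *If $\sum_k\sup b_k<\infty$, then $\varphi$ is bounded and $\nabla\varphi$ is uniformly continuous on bounded sets.*

(ii) *Let $x,x'\in B(0,n)$ be $n$-equivalent, and let $\xi_k\in[-1,1]$ for $k\ge n$. Then there is $y=x'+te$ with $0\le t\le\tau_n$ such that*
$$\Big\|\nabla\varphi(y)-\nabla\varphi(x)-\sum_{k\ge n}\big(\xi_kb_k(y)-c_k(x)b_k(x)\big)\ell_k\Big\|\le\tau_n .$$
*The same holds with $-e$ in place of $e$.*

*Proof* We may assume that $(\tau_n)$ is nonincreasing. Put $\sigma_k=2^{-k-2}\tau_k$, so that $\sum_{k\ge n}\sigma_k\le\tau_n/4$. Let $M_k\ge1$ bound $b_k$ and $\|\nabla b_k\|$ on $B(0,k+1)$.

Suppose that $\omega_j$ has been chosen for $j<k$, and let $S_k$ be the sum of the corresponding terms in Eq. 4.4. Let $L_k$ be a Lipschitz constant of $\nabla S_k$ on $B(0,k+1)$ with
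$$L_k\ge\max\Big\{L_{k-1},\ 1+\sum_{j<k}M_j\omega_j\Big\},\qquad L_0:=1.$$
Choose $\omega_k$ so large that
$$M_k/\omega_k\le\sigma_k,\qquad L_kT_k\le\sigma_k,\qquad\text{where}\quad T_k:=\frac{2\pi}{\omega_k|\ell_k(e)|}.$$

The termwise derivative of Eq. 4.4 is
$$\sum_kc_kb_k\ell_k+\sum_k\omega_k^{-1}\sin(\omega_k\ell_k)\nabla b_k. \tag{4.5}$$
The series in Eq. 4.4 and the second series in Eq. 4.5 converge uniformly on bounded sets. The first series in Eq. 4.5 converges uniformly on compact sets by Dini's theorem, so its sum is norm continuous. Integration along segments shows that $\varphi$ is $C^1$ with derivative given by Eq. 4.5. Under the assumption of (i), the first series also converges uniformly on bounded sets, and (i) follows.

For (ii), put $y_{n-1}=x'$. Since $T_k$ is the period of $c_k$ along $e$, we can successively choose $y_k\in y_{k-1}+[0,T_k]e$ with $c_k(y_k)=\xi_k$ for $k\ge n$. The limit $y$ of these points lies in $x'+[0,\tau_n]e\subset B(0,n+1)$. By $n$-equivalence, $\nabla S_n(x')=\nabla S_n(x)$. Hence
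$$\|\nabla S_n(y)-\nabla S_n(x)\|\le L_n\sum_{k\ge n}T_k\le\tau_n/4 .$$
Also,
$$\sum_{k\ge n}|c_k(y)-\xi_k|\,b_k(y)\le\sum_{k\ge n}M_k\omega_k\sum_{j>k}T_j\le\sum_{j>n}L_jT_j\le\tau_n/4 .$$
Finally, the terms with $k\ge n$ in the second series of Eq. 4.5 contribute at most $\tau_n/4$ at each of $x$ and $y$. Adding the four estimates proves (ii). The argument for $-e$ is identical. □

The next lemma is a standard fact in the circle of Stegall's construction [16]; see also [7]. We prove the form that we need.

**Lemma 4.8** *If $X$ is not Asplund, the unit ball of $X^*$ contains a countably infinite set $A$ of nonzero points that is $\frac12$-separated in norm and has no weak\* isolated point.*

*Proof* Let $Y\subset X$ be a separable closed subspace with nonseparable dual. By Riesz's lemma, a maximal $\frac12$-separated subset of the unit ball of $Y^*$ is uncountable. This ball is weak\* compact and metrizable. Removing countably many points therefore leaves a nonempty set without weak\* isolated points. Let $D$ be a countable weak\* dense subset of that set, and let $C$ be the weak\* closure of $D$. Then $D$ has no isolated point either.

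Let $R:X^*\to Y^*$ be the restriction map. By the Hahn–Banach theorem and Zorn's lemma, there is a minimal weak\* compact subset $K$ of the unit ball of $X^*$ with $R(K)=C$. Form $A$ by choosing one preimage in $K$ of each point of $D$. This set is $\frac12$-separated. If $a\in A$ were isolated, the closure of $A\setminus\{a\}$ would be a proper compact subset of $K$ that is still mapped onto $C$. This contradicts minimality. Finally, discard $0$ if it belongs to $A$. □

**Theorem 4.9** *Let $X$ be a Banach space, and let* (P) *be any one of* (F), (L), (T), (A). *The following are equivalent:*

(a) *$X$ is Asplund;*

(b) *every $\varphi\in C^1(X)$ satisfying* (P) *is convex.*

*If $X$ is not Asplund, a single $\varphi\in C^1(X)$ satisfies all four conditions and is convex on no ball of positive radius.*

*Proof* The implication (a) $\Rightarrow$ (b) is the known part [3, 5], and we recall the reason. By the approximate mean value theorem [12, Theorem 3.49], if $g$ is continuous on an Asplund space and $g(b)>g(a)$, then $\langle z,b-a\rangle>0$ for some $x$ and some $z\in\widehat\partial_0g(x)$. If $\varphi$ is not convex, this applies to $g=\varphi_u$ with $u=a-b$, for suitable $a,b$. Then $\langle z,u\rangle<0$, which violates all four conditions.

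Now suppose that $X$ is not Asplund.

*Step 1: the function.* Let $A=\{x_m^*\mid m\in\mathbb N\}$ be given by Lemma 4.8, and put $p(x)=\sup_mx_m^*(x)$. This 1-Lipschitz function plays the role of a rough norm in the sense of [11].

Mollify the maximum function on $\mathbb R^j$ with a kernel supported in $[-4^{-j},4^{-j}]^j$, compose it with $(x_1^*,\dots,x_j^*)$, and subtract $2\cdot4^{-j}$. The result is a smooth 1-Lipschitz function $p_j$ with bounded second derivative. It depends only on $x_1^*,\dots,x_j^*$, and
$$\max_{m\le j}x_m^*-3\cdot4^{-j}\le p_j\le\max_{m\le j}x_m^*-4^{-j}.$$
Thus $p_j\uparrow p$ pointwise.

Enumerate $\mathbb N^2$ by $[i,j]:=2^{i-1}(2j-1)$, and note that $i,j\le[i,j]$. Set
$$\ell_{[i,j]}=x_i^*,\qquad b_{[i,j]}=2^{-i}(p_{j+1}-p_j),\qquad\tau_n=1/n .$$
Since $\sum_kb_k=p-p_1$, Lemma 4.7 provides $\varphi\in C^1(X)$.

*Step 2: increments of the derivative.* Fix $x\in X$ and $r\in(0,1)$. Take $n\ge\|x\|+1$ so large that $\tau_n\le r^2$ and $\sum_{k\ge n}b_k(x)\le r^2$. Let
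$$\|h\|\le1,\qquad x_1^*(h)=\dots=x_n^*(h)=0,\qquad\theta:=p(x+rh)-p(x). \tag{4.6}$$
We claim that for any signs $s_i\in\{-1,1\}$ there is $y=x+rh+te$ with $0\le t\le r^2$ such that
$$\Big\|\nabla\varphi(y)-\nabla\varphi(x)-\theta\sum_i2^{-i}s_ix_i^*\Big\|\le5r^2, \tag{4.7}$$
and likewise with $-r^2\le t\le0$.

Indeed, $x$ and $x'=x+rh$ are $n$-equivalent. Apply Lemma 4.7(ii) with $\xi_{[i,j]}=s_i$. Let $j_i\le n$ be the least $j$ with $[i,j]\ge n$, and put $\beta_i=p-p_{j_i}$. Then
$$\sum_{j\ge j_i}b_{[i,j]}=2^{-i}\beta_i,\qquad\beta_i(x')=\beta_i(x)+\theta .$$
As $\beta_i$ is 2-Lipschitz,
$$\sum_i2^{-i}|\beta_i(y)-\theta|\le\sum_i2^{-i}\big(\beta_i(x)+2r^2\big)\le3r^2 .$$
The terms $c_k(x)b_k(x)\ell_k$, $k\ge n$, contribute at most $r^2$, and so does $\tau_n$. This proves Eq. 4.7. Since $|\theta|\le r$, we also have
$$\|y-x\|+\|\nabla\varphi(y)-\nabla\varphi(x)\|\le2r+6r^2. \tag{4.8}$$

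*Step 3: the choice of $h$.* Given $z\in X^*$, we can satisfy Eq. 4.6 with $\langle z,h\rangle=0$ and $\theta\ge r/6$. To see this, let $G=\operatorname{span}\{z,x_1^*,\dots,x_n^*\}$. The set of $x_m^*$ with $x_m^*(x)>p(x)-r/30$ is nonempty and relatively weak\* open in $A$, hence infinite. One of its members has distance greater than $1/5$ from $G$. Otherwise the finite-dimensional space $G$ would contain an infinite bounded $\frac1{10}$-separated set.

For this member there is $h\in B(0,1)$, annihilated by $G$, with $x_m^*(h)>1/5$. Then $\theta\ge r/5-r/30=r/6$.

*Step 4: the PSD conditions.* For $u\in X^{**}$ put $N(u)=\sum_i2^{-i}|\langle u,x_i^*\rangle|$. Suppose that $z\in\widehat\partial^2_\varepsilon\varphi(x)(u)$. Choose $h$ by Step 3, and choose signs with $s_i\langle u,x_i^*\rangle\le0$. At the point $y$ of Step 2, the numerator in Eq. 2.1 is at least
$$rN(u)/6-(\|z\|+5\|u\|)r^2 .$$
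Using Eq. 4.8 and letting $r\downarrow0$, we obtain
$$N(u)\le12\varepsilon. \tag{4.9}$$

Now let $u\in X$, $\varepsilon_k\to0$ and $z_k\in\widehat\partial^2_{\varepsilon_k}\varphi(x_k)(u)$. By Eq. 4.9, every $x_i^*$ vanishes at $u$. Hence $\varphi$ and $\nabla\varphi$ are invariant under translations along $u$. Taking $y=x_k\pm tu$ in Eq. 2.1 gives $|\langle z_k,u\rangle|\le\varepsilon_k\|u\|$. So (T), (L) and (F) hold, and (A) holds by Eq. 2.2.

*Step 5: nonconvexity.* Fix $x$ and choose $h$ by Step 3. Use Eq. 4.7 once with $s_ix_i^*(e)<0$ and $t\ge0$, and once with the opposite signs and $t\le0$. We get points $y_\pm=x+rh+t_\pm e$ with $t_-\le0\le t_+$ and
$$\varphi_e(y_+)-\varphi_e(y_-)\le-rN(e)/3+10r^2 .$$
Since $N(e)>0$, the right-hand side is negative for small $r$. Thus $\varphi$ is not convex on any neighborhood of $x$. □

**Remark 4.10** Allowing directions $u\in X^{**}$ does not rescue the Fréchet test. Let $z\in\widehat\partial^2\varphi(x)(u)$ for the function above, and let $W$ be the norm closed span of $A$. By Eq. 4.9, $u$ vanishes on $W$. If $\operatorname{dist}(z,W)>d>0$, we can satisfy Eq. 4.6 with $\langle z,h\rangle>d$. Eqs. 4.7 and 4.8 then make the upper limit in Eq. 2.1 at least $d/2$, a contradiction. So $z\in W$ and $\langle u,z\rangle=0$.

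### 4.4 Fréchet Subgradients vs $\varepsilon$-Subgradients

Condition (A) in Theorem 4.3 cannot be replaced by (F).

**Theorem 4.11** *There is a bounded nonconvex function $\varphi\in C^1(\ell^1)$, with $\nabla\varphi$ uniformly continuous on bounded sets, such that $\widehat\partial^2\varphi(x)(u)=\emptyset$ for all $x\in\ell^1$ and all $u\in\ell^1\setminus\{0\}$. In particular, $\varphi$ satisfies* (F).

*Proof* Write the points of $X=\ell^1$ as $x=(x^0,x^1,\dots)$, where $x^k=(x^k_m)_{m\in\mathbb N}\in\ell^1$ and $\|x\|=\sum_k\|x^k\|$. Keep the enumeration $[i,j]$. For $k=[i,j]$ put
$$a_j=32^{1-j},\qquad\gamma_k=\frac{2^{-i}a_{j+1}}{8j(j+1)},\qquad\eta_k=\frac{\gamma_k}k .$$

*Step 1: auxiliary functions.* Let $\psi(t)=1/(1+\exp(-t))$ and $p(x)=\psi(\|x^0\|)$. Let $(\lambda_m)$ list the finitely supported sequences with entries in $\{-1,0,1\}$, each one infinitely often. Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $[-\frac12,\frac12]$ and to $1$ outside $(-1,1)$. For $k\ge1$ define
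$$w_k(x)=\sum_m\psi(\langle\lambda_m,x^0\rangle)\,\chi(x^k_m/\eta_k)\prod_{m'>m}\big(1-\chi(x^k_{m'}/\eta_k)\big).$$
The coefficients of the values of $\psi$ are nonnegative and have sum at most 1. Hence $0\le w_k\le p<1$.

Within distance $\eta_k/4$ of $x$, only indices with $|x_m^k|\ge\eta_k/4$ affect the formula, and there are at most $4\|x\|/\eta_k$ of them. So $w_k$ is smooth, with derivatives bounded on bounded sets. We need two more properties.

- **(W1)** For fixed $x$ and $k$, changing $x^0_m$ affects neither $w_k(x)$ nor $\nabla w_k(x)$ if $m$ is large. This is because only finitely many $\lambda$'s are involved, each with finite support.
- **(W2)** By adding $2\eta_k$ to one coordinate $x_m^k$, with $m$ as large as we wish, we can make $w_k$ as close to $p(x)$ as we wish. Indeed, for large $m$ the new value is $\psi(\langle\lambda_m,x^0\rangle)$. This change does not affect $p$, the other functions $w_{k'}$, or their derivatives.

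*Step 2: the function.* Let $\vartheta:\mathbb R\to[0,4]$ be smooth, nondecreasing and 1-Lipschitz, with $\vartheta(t)=2+t$ on $[-1,1]$. With the convention $w_{[i,0]}=0$, set
$$q_{ij}=a_j\,\vartheta\Big(\frac{w_{[i,j]}-w_{[i,j-1]}}{a_j}\Big),\qquad b_{[i,j]}=2^{-i}\Big(1+\frac1j\Big)q_{ij}.$$
Then $\sum_k\sup b_k<\infty$. Let $(e_i^*)$ list the coordinate functionals of $X$, each one infinitely often, and put $\ell_{[i,j]}=e_i^*$. Choose $\tau_n\in(0,\eta_n]$ such that
$$\sum_k|b_k(y)-b_k(x')|\le\eta_n\quad\text{whenever }\|x'\|\le n,\ \|y-x'\|\le\tau_n. \tag{4.10}$$
Lemma 4.7 gives a bounded function $\varphi$ whose derivative is uniformly continuous on bounded sets.

*Step 3: raising the sum of two amplitudes.* Fix $x\in X$, $z\in X^*$ and a coordinate functional $\ell$. We claim that there are a constant $C$ and infinitely many $n=[i,j]$ with $e_i^*=\ell$ that have the following property. With $n'=[i,j+1]$, there are a point $x'$, $n$-equivalent to $x$, and a number $\gamma\ge\gamma_n$ such that
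$$\|x'-x\|\le C\gamma,\qquad\langle z,x'-x\rangle\ge-2\eta_n\|z\|, \tag{4.11}$$
$$(b_n+b_{n'})(x')\ge(b_n+b_{n'})(x)+\gamma,\qquad\sum_{k\ne n,n'}|b_k(x')-b_k(x)|\le\eta_n. \tag{4.12}$$
Moreover, $\gamma\to0$ as $n\to\infty$ along these indices. To prove the claim, write $d_{ij}=p(x)-w_{[i,j]}(x)\ge0$.

Case 1: *for every $i$ with $e_i^*=\ell$ there is $j\ge1$ with $d_{ij}>a_{j+1}/4$.* For each such $i$ take the least such $j$, and let $n=[i,j]$. By (W2) there is an $n$-equivalent point $x'$ with $\|x'-x\|=2\eta_n$ and $w_n(x')>p(x)-a_{j+1}/8$. So $w_n$ rises by some $D>a_{j+1}/8$, and only $b_n$ and $b_{n'}$ change. Put $D_0=\min\{D,a_j/8\}$.

If $j=1$, then $q_{ij}$ rises by $D$. If $j>1$, minimality of $j$ puts the new value of $w_n-w_{[i,j-1]}$ in $[-a_j/4,a_j/4]$, so $q_{ij}$ rises by at least $D_0$. In both cases $q_{i,j+1}$ falls by at most $\min\{D,4a_{j+1}\}=D_0$. Hence $b_n+b_{n'}$ rises by at least
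$$\frac{2^{-i}D_0}{j(j+1)}\ge\gamma_n.$$
The claim holds with $\gamma=\gamma_n$ and $C=2$.

Case 2: *for some $i$ with $e_i^*=\ell$, we have $d_{ij}\le a_{j+1}/4$ for all $j\ge1$.* Fix this $i$, let $j\ge2$ be large, and put $n=[i,j]$. Define $\delta>0$ by
$$\psi(\|x^0\|+\delta)=p(x)+a_j/2.$$
Then $\delta\le C_0a_j$, with $C_0$ independent of $j$. Choose $N\ge n'$ with $\sum_{k>N}\sup b_k\le\eta_n$.

Replace one coordinate $x_m^0$ by $\pm(|x_m^0|+\delta)$, using the plus sign exactly when the corresponding coordinate of $z$ is nonnegative. For large $m$, the resulting point $\tilde x$ satisfies
$$p(\tilde x)=p(x)+a_j/2,\qquad\|\tilde x-x\|\le2\delta,\qquad\langle z,\tilde x-x\rangle\ge0 .$$
By (W1), we may also assume that $\ell_k$, $w_k$ and $\nabla w_k$ are unchanged for $k\le N$. Now apply (W2) at $\tilde x$. It gives a point $x'$, $n$-equivalent to $x$, with $\|x'-\tilde x\|=2\eta_n$ and $w_n(x')>p(x)+a_j/4$.

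The difference $w_n-w_{[i,j-1]}$ starts in $[-a_j/4,a_j/4]$ and rises by some $D\in[a_j/4,3a_j/4]$. So $q_{ij}$ rises by $D$, while $q_{i,j+1}$ falls by at most $a_j/8$. The other $b_k$ with $k\le N$ do not change. Since $i$ is fixed, the claim holds with $\gamma=2^{-i}a_j/8$.

*Step 4: conclusion.* Let $u\in X$ and $z\in\widehat\partial^2\varphi(x)(u)$. Fix a coordinate functional $\ell$ and a sign $s\in\{-1,1\}$ with $s\ell(u)=|\ell(u)|$. For a large $n$ from Step 3, apply Lemma 4.7(ii) with $\xi_n=\xi_{n'}=-s$ and with $\xi_k=c_k(x)$ for the other $k\ge n$. By Eqs. 4.10 and 4.12, the resulting point $y$ satisfies
$$\|\nabla\varphi(y)-\nabla\varphi(x)+s\Gamma\ell\|\le3\eta_n,\qquad\Gamma:=\sum_{k\in\{n,n'\}}\big(b_k(x')+s\,c_k(x)b_k(x)\big)\ge\gamma .$$
By Eq. 4.11, the numerator in Eq. 2.1 is at least $\Gamma|\ell(u)|-3\eta_n(\|u\|+\|z\|)$, and the denominator is at most $(C+1)\Gamma+4\eta_n$. Since $\eta_n\le\Gamma/n$ and $y\to x$ as $n\to\infty$, we get $\ell(u)=0$. This holds for every coordinate functional, so $u=0$.

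In particular $\varphi$ is not constant, since a constant function has $0\in\widehat\partial^2\varphi(x)(u)$ for all $u$. A bounded nonconstant function on $X$ is not convex. □

## 5 Characterizations of Strong Convexity

A function $\varphi$ is *strongly convex* on $U$ with constant $\rho>0$ if
$$\varphi((1-t)a+tb)\le(1-t)\varphi(a)+t\varphi(b)-\rho t(1-t)\|a-b\|^2$$
for all $a,b\in U$ and $t\in[0,1]$. The reduction to the convexity of $\varphi-\rho\|\cdot\|^2$ used in [2, Section 5] depends on an inner product. Lemmas 3.1 and 4.2 give the exact constant for any norm.

**Theorem 5.1** *Let $X$ be any Banach space and $\rho>0$.*

(i) *A function $\varphi\in C^{1,+}(U)$ is strongly convex with constant $\rho$ if and only if $\liminf_k\langle z_k,u\rangle\ge2\rho\|u\|^2$ for all $x$, $u$ and sequences occurring in* (A).

(ii) *A function $\varphi\in C^{1,1}(U)$ is strongly convex with constant $\rho$ if and only if*
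$$\langle z,u\rangle\ge2\rho\|u\|^2\qquad\forall x\in U,\ u\in X,\ z\in\overline\partial{}^2\varphi(x)(u).$$
*If the unit ball of $X^*$ is weak\* sequentially compact, $\overline\partial{}^2\varphi$ may be replaced by $\partial^2\varphi$.*

*Proof* Strong convexity is equivalent to Eq. 3.1, because both say that
$$t\mapsto\varphi(a+t(b-a))-\rho\|b-a\|^2t^2$$
is convex on $[0,1]$ for all $a,b\in U$. Necessity therefore follows from Lemma 3.1.

If Eq. 3.1 fails for some $a,b$, apply Lemma 4.2 with $u=b-a$ and $\alpha=2\rho\|u\|^2$. The resulting sequences violate the condition in (i). In the $C^{1,1}$ case $(z_k)$ is bounded, and we finish as in Theorem 4.4. □

## 6 Open Questions

Theorem 4.9 identifies all Banach spaces in which the four tests characterize the convexity of $C^1$ functions. For the smaller classes, the following cases are not covered by our results.

1. Does (F) imply convexity for $C^{1,1}$ functions on every Banach space, or at least on $\ell^1$?
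2. Does (L) imply convexity for $C^{1,1}$ functions when the dual ball is not weak\* sequentially compact, for instance on $\ell^\infty$?
3. Does (T) imply convexity for $C^{1,+}$ functions on every Banach space? The sequences given by Lemma 4.2 are not known to be bounded in this case.
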